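# On the Reverse Sandwich Algorithm: Saturation, Accuracy and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Tong, Wang and Dong on multi-cascade influence maximization. The theorem states that, with probability at least $1-1/N$, their Reverse Sandwich algorithm attains the data-dependent ratio $(1-\epsilon)\gamma-\epsilon$, and that its expected running time is $O((m+n)(\ln N+k\ln n)/\epsilon^2)$. The difficulty is to choose the number of samples, for which the original proof imports an estimation procedure and its analysis. We draw samples until one node has been expanded a prescribed number of times. The work is then bounded by counting, and the event that makes the samples accurate also prevents the sampling from stopping early. The theorem follows with its original ratio and sample size. The same lemma shows that the estimation phase can be dropped, in which case the time bound holds in the worst case.

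## I. Introduction

Multi-cascade Influence Maximization (**MIM**) asks for $k$ seed nodes for a new cascade in a network where other cascades are also spreading. It extends the Influence Maximization (**IM**) problem of Kempe, Kleinberg and Tardos [2], but its objective need not be monotone or submodular. Tong, Wang and Dong [1] designed the Reverse Sandwich (**RS**) algorithm for it. Their main theorem [1, Theorem 3] gives a data-dependent approximation ratio in near-linear expected time. We reprove that theorem from the definitions. The hardness results of [1] are separate and are not treated here.

**The Difficulty.** RS optimizes over a batch of random reverse searches. The batch must be large enough to be accurate and small enough to be cheap, and the right size depends on the unknown optimum. The proof in [1] combines a bound on the expected cost of one search, tail bounds for a batch of fixed size, and a procedure that estimates an auxiliary optimum within a constant factor. The last and longest of these is quoted from earlier work [1, Lemma 8].

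**Proof Idea.** Stop sampling when some node has been expanded $\Lambda$ times. Each edge has then been examined at most $\Lambda$ times, which bounds the work. Moreover, a seed set containing that node wins at least $\Lambda$ samples. If this happened early, the influence of that set would be overestimated, and the usual union bound over seed sets already excludes this. So the stopping rule needs no probabilistic analysis of its own. We need neither a sequence of guesses for the optimum nor a bound on the expected cost of one search.

**Results.** This observation is Lemma 3, the only concentration argument in the paper. It gives the theorem for RS (Theorem 1), including the estimate that [1] quotes. It also gives the same guarantee for a single-batch algorithm with a worst-case time bound (Corollary 2). The only result used without proof is Ville's maximal inequality.

**Roadmap.** Sec. II reviews earlier analyses, and Sec. III fixes the model. Sec. IV develops the algorithm and its guarantee. Sec. V discusses variants, and Sec. VI concludes. The appendix contains the proofs not given in the text.

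## II. Related Work

**Reverse Sampling.** Borgs *et al.* [3] introduced reverse sampling for IM and stop when a budget of total work is spent. Their proof compares the expected cost of a sample with the optimum, proves concentration for the number of samples, and interpolates between two fixed batch sizes. Seddighin [4, Sec. 4] gives a compact version with success probability $1/3$, which also rests on the cost comparison. Tang *et al.* [5], [6] find a lower bound on the optimum by testing geometrically decreasing guesses, and [1] follows this line. Zhang [7] uses an independent phase that estimates a truncated search cost, whose mean is compared with both the optimum and the work. The main results of [4], [7] remove the factor $k$ from the running time for IM, which we do not attempt for MIM.

**Stopping Rules.** Sampling until a count reaches a threshold is classical; see Dagum *et al.* [8]. Nguyen *et al.* [9] apply a threshold to the coverage of the greedy solution. Closest to our rule is the SKIM algorithm of Cohen *et al.* [10], which runs reverse searches until one node reaches a threshold, selects that node, and continues on a residual instance. The per-node threshold, the charging of work to in-edges, and the cap on the number of searches all appear in [10]. We use the rule once, to certify a batch for all seed sets under a non-submodular objective.

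Chen [11] showed that applying fixed-size tail bounds to a batch of random size leaves a gap in [6]. We avoid this issue with the standard time-uniform form of the Chernoff method [12], [13].

**Sandwich Approximation.** The sandwich strategy is due to Lu *et al.* [14], and the samples that support it for MIM are due to [1]. Lemmas 1 and 2 are their results, which we reprove to keep the paper self-contained.

## III. Preliminaries

### A. Diffusion Model

The network is a directed graph $G=(V,E)$ with $n\ge2$ nodes, $m$ edges, and a probability $p_e$ on each edge. The existing cascades have known seed sets, whose union is $\tau^*$. A new cascade $c_{new}$ has seed set $S$. Each node $v$ has a deterministic *activation function* $F_v$. It takes a set of (node, cascade) pairs and returns one of the cascades occurring in that set.

**Definition 1 (Diffusion Process [1]).**

- At step $0$, each seed $v$ adopts the cascade that $F_v$ selects among those seeded at $v$.
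- At step $j\ge1$, each node $u$ activated at step $j-1$ makes one attempt on each inactive out-neighbor $v$. The attempt succeeds independently with probability $p_{(u,v)}$. If some attempt on $v$ succeeds, $v$ permanently adopts $F_v(O)$, where $O$ lists the successful neighbors with their cascades.

In running times, a coin toss or a call to an activation function counts as one operation.

### B. Problem Formulation

Let $f(S)$ be the expected number of nodes that adopt $c_{new}$. A *$k$-set* is a subset of $V$ of size $k$, where $1\le k\le n$.

**Problem 1 (MIM).** Find a $k$-set $S_{opt}$ that maximizes $f$.

**Remark 1.** Every node is a candidate seed, which is the standing convention of [1]; see Sec. V-C. We also assume $\tau^*\ne V$. Otherwise the sample size of RS is undefined and the problem is trivial: nothing spreads, so one picks nodes at which $c_{new}$ wins at step $0$.

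## IV. Algorithmic Framework

### A. Reverse Sandwich Sampling

**Definition 2 (RR-tuple [1]).** Choose a root $v\in V$ uniformly, and take $\{v\}$ as the first layer. If the current layer is empty or meets $\tau^*$, stop. Otherwise *expand* it: toss a coin for each edge entering it from outside the layers found so far, keep the successful edges, and let their tails form the next layer. The *RR-tuple* $R$ consists of

- the set $A(R)$ of expanded nodes,
- the set $B(R)$ of all nodes reached, and
- the graph $G_v$ on $B(R)$ formed by the kept edges.

Let $g(S,R)$ indicate that $v$ adopts $c_{new}$ when the diffusion is run in $G_v$ with every attempt successful. Let $\underline g(S,R)$ indicate that $S$ meets $A(R)$, and let $\overline g(S,R)$ indicate that $S$ meets $B(R)$. The *weight* of $R$ is
$$w(R)=1+\sum_{u\in A(R)}\deg^-(u).$$
The search scans only the in-edges of $A(R)$, and $G_v$ has at most $w(R)$ nodes and at most $w(R)$ edges. So generating $R$, or evaluating $g(S,R)$, takes $O(w(R))$ time.

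**Lemma 1 ([1]).** *For every $S\subseteq V$, we have $\underline g(S,R)\le g(S,R)\le\overline g(S,R)$ and $n\,\mathbb E[g(S,R)]=f(S)$.*

*Proof.* See Appendix A. ∎

For $h\in\{\underline g,g\}$, put $q_h=\max_{|S|=k}\mathbb E[h(S,R)]$, and write $L=nq_{\underline g}$. A node outside $\tau^*$ is expanded whenever it is the root. Together with Lemma 1, this gives
$$1\le L=nq_{\underline g}\le nq_g=f(S_{opt}).\tag{1}$$

### B. Maximizing the Estimator

Given an infinite sequence $R_1,R_2,\dots$ of independent RR-tuples, let $\Psi_t=(R_1,\dots,R_t)$, and let $w(\Psi_t)$ be its total weight. Define
$$\mathcal G(S)=\frac nt\sum_{i\le t}g(S,R_i),$$
and define $\underline{\mathcal G}$ and $\overline{\mathcal G}$ in the same way from $\underline g$ and $\overline g$.

The functions $\underline{\mathcal G}$ and $\overline{\mathcal G}$ are coverage functions. The greedy algorithm, which $k$ times adds a new node of largest marginal gain, produces $k$-sets $\underline S$ and $\overline S$ for them. The *sandwich step* returns whichever of these has the larger value of $\mathcal G$. With $S^\circ$ a $k$-set maximizing $\mathcal G$, the ratio defined in [1] is
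$$\gamma(\Psi_t)=\Big(1-\frac1e\Big)\max\left\{\frac{\mathcal G(\overline S)}{\overline{\mathcal G}(\overline S)},\ \frac{\underline{\mathcal G}(S^\circ)}{\mathcal G(S^\circ)}\right\},$$
where we read $0/0$ as $0$. The first quotient is the part that can be evaluated after a run. All guarantees below hold for the full maximum.

**Definition 3 (Accuracy).** For $h\in\{\underline g,g\}$, the batch $\Psi_t$ is *$\epsilon$-accurate for $h$* if every $k$-set $S$ satisfies
$$\Big|\frac1t\sum_{i\le t}h(S,R_i)-\mathbb E[h(S,R)]\Big|\le\epsilon\,q_h .$$

**Lemma 2 ([1], [14]).** *Each greedy run is a $(1-1/e)$-approximation for its coverage function, and the sandwich step takes $O(n+w(\Psi_t))$ time. If $\Psi_t$ is $\epsilon$-accurate for $g$, the output $S^*$ satisfies*
$$f(S^*)\ge\big((1-\epsilon)\gamma(\Psi_t)-\epsilon\big)f(S_{opt}).$$

*Proof.* See Appendix B. ∎

### C. Parameter Setting

It remains to obtain an accurate batch cheaply. For $\epsilon,\delta\in(0,1)$, put
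$$\theta(\epsilon,\delta)=\frac{2+\epsilon}{\epsilon^2}\,\ln\frac{\binom nk}{\delta}.$$

> **Algorithm 1: Saturate$(\epsilon,\delta)$**
>
> 1. Set $\Lambda=\lceil2\theta(\epsilon,\delta)+2\rceil$.
> 2. Draw $R_1,R_2,\dots$ until some node belongs to $\Lambda$ of the sets $A(R_i)$, or until $n\Lambda$ tuples have been drawn.
> 3. Return the batch $\Psi_T$ of all tuples drawn.

The next lemma is the key step.

**Lemma 3.** *Let $\theta=\theta(\epsilon,\delta)$ and fix $h\in\{\underline g,g\}$.*

*(a) Every run of Algorithm 1 has $w(\Psi_T)\le(m+n)\Lambda$.*

*(b) With probability at least $1-2\delta$, all the batches $\Psi_t$ with $t\ge\theta/q_h$ are $\epsilon$-accurate for $h$.*

*(c) On the event in (b), $T\ge\theta/q_h$. In particular, $\Psi_T$ is $\epsilon$-accurate for $h$.*

*Proof.* (a) Each node is expanded at most $\Lambda$ times, so $w(\Psi_T)\le T+m\Lambda\le(n+m)\Lambda$.

(b) This is the Chernoff bound in time-uniform form, with a union bound over the $k$-sets. The calculation is in Appendix C.

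(c) Let $t=\lceil\theta/q_h\rceil$. Take any node $u$ and a $k$-set $S$ containing it. Since $h\ge\underline g$ and $\Psi_t$ is accurate,
$$\#\{i\le t:u\in A(R_i)\}\le\sum_{i\le t}h(S,R_i)\le(1+\epsilon)\,q_h\,t<2(\theta+1)\le\Lambda .$$
So no node reaches the threshold by time $t$. The cap satisfies $n\Lambda\ge\theta/q_h$ by (1). ∎

RS calls for a number $f^{\rm lower}$ that satisfies, with probability at least $1-\delta$,
$$\frac{(1-1/e)\,L}{2(1+\epsilon_0)^2}\le f^{\rm lower}\le L,\tag{2}$$
where $\epsilon_0>0$ is a parameter [1, Lemma 8]. One call to Algorithm 1 provides it.

**Corollary 1.** *Run Saturate$(1/3,\delta/2)$, compute $\underline S$ on $\Psi_T$, and set*
$$f^{\rm lower}=\max\{1,\tfrac34\,\underline{\mathcal G}(\underline S)\}.$$
*With probability at least $1-\delta$, (2) holds for every $\epsilon_0\ge0$. Every run takes $O((m+n)\Lambda)$ time and has $f^{\rm lower}\ge 3n\Lambda/(4T)$.*

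*Proof.* By Lemma 3, with probability at least $1-\delta$ the function $\underline{\mathcal G}$ is within $L/3$ of $n\,\mathbb E[\underline g(\cdot,R)]$ on all $k$-sets. The greedy guarantee then gives $(1-1/e)\frac23L\le\underline{\mathcal G}(\underline S)\le\frac43L$. As $L\ge1$, this yields (2). The time bound follows from Lemmas 2 and 3(a).

If $T=n\Lambda$, the last claim holds because $f^{\rm lower}\ge1$. Otherwise the first greedy choice meets $\Lambda$ of the sets $A(R_i)$, so $\underline{\mathcal G}(\underline S)\ge n\Lambda/T$. ∎

### D. Reverse Sandwich (RS) Algorithm

Algorithm 2 is [1, Algorithm 6] in the setting of the main theorem there, where both error parameters equal $\epsilon$. The proof in [1] obtains failure probability $3/N$ and then rescales $N$. We build that rescaling into $\delta$.

> **Algorithm 2: RS$(\epsilon,N)$**
>
> 1. Set $\delta=1/(3N)$, $l_1=n\,\theta(\epsilon,\delta)$ and $l_2=2n\epsilon^{-2}\ln(1/\delta)$.
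> 2. Compute an estimate $f^{\rm lower}$ as in (2), using Corollary 1.
> 3. Draw a new batch $\Psi_l$ of $l=\lceil\max(l_1,l_2)/f^{\rm lower}\rceil$ RR-tuples.
> 4. Return the output $S_{RS}$ of the sandwich step on $\Psi_l$.

**Theorem 1 ([1, Theorem 3]).** *Let $\epsilon\in(0,1)$ and $N>1$. With probability at least $1-1/N$, the output of RS satisfies*
$$f(S_{RS})\ge\big((1-\epsilon)\,\gamma(\Psi_l)-\epsilon\big)\,f(S_{opt}).$$
*The expected running time of RS is $O\big((m+n)(\ln N+k\ln n)/\epsilon^2\big)$.*

*Proof.* See Appendix D. ∎

## V. Further Discussions

### A. Dropping the Estimate

Corollary 1 and Appendix D are needed only because RS has two phases. The guarantee itself can be reached directly.

**Corollary 2.** *Run Saturate$(\epsilon,1/(2N))$ and apply the sandwich step to $\Psi_T$. With probability at least $1-1/N$, the output has influence at least $((1-\epsilon)\gamma(\Psi_T)-\epsilon)f(S_{opt})$. Every run takes $O((m+n)(\ln N+k\ln n)/\epsilon^2)$ time.*

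*Proof.* Combine Lemma 2 with Lemma 3 for $h=g$. ∎

### B. Other Estimation Procedures

Line 2 of RS may use any procedure that meets (2), since the proof of the ratio uses only $f^{\rm lower}\le L$. For such a procedure, the cost of Lines 3 and 4 can be bounded as in [1]. Each node lies in $A(R)$ with probability at most $L/n$, so $\mathbb E[w(R)]\le(m+n)L/n$ by (1). Conditionally on (2), the batch therefore has expected weight $O((1+\epsilon_0)^2(m+n)\theta(\epsilon,\delta))$.

That computation does not cover the runs in which the estimate fails. The expectation in Theorem 1 is over all runs.

### C. On the Candidate Set

The time bound for RS needs the convention that all nodes are candidates. Suppose that $k=1$, that the only candidate is an isolated node, and that $\tau^*$ consists of another isolated node. Let the remaining nodes form a directed cycle with all probabilities equal to $1$. The optimum over the candidates is $1$, so a valid estimate forces $l\ge n$. Each tuple has expected weight $\Omega(n)$. Hence RS takes $\Omega(n^2)$ expected time, although $m<n$.

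## VI. Conclusion

We have proved the guarantee of the RS algorithm from one concentration bound and a count of node expansions. The argument uses two facts about the model: samples are unbiased, and seeding an expanded node wins the sample. It also shows that a single batch suffices, with a worst-case time bound.

**Future Work.** It would be interesting to remove the factor $k$ from the running time for MIM, as [4], [7] do for IM. Those arguments use monotonicity and submodularity of the objective, so they do not transfer directly.

## Appendix: Proofs

### A. Proof of Lemma 1

Toss all edge coins in advance, and call the successful edges *live*. The diffusion and the reverse search each read a coin at most once, so both may be run on this live graph. Fix the root $v$, let $d(u)$ be the live distance from $u$ to $v$, and put
$$D=\min_{u\in\tau^*}d(u),\qquad r=\min_{u\in S\cup\tau^*}d(u)\le D.$$
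Then $A(R)=\{u:d(u)<D\}$, and $B(R)$ consists of the nodes with finite $d(u)\le D$. The edges of $G_v$ are the live edges $(u,x)$ with $x\in A(R)$ and $d(u)=d(x)+1$.

If $r=\infty$, then $v$ is never activated and all three indicators vanish. So let $r<\infty$. In both the live graph and $G_v$, the root is activated at step $r$, and no node $u$ is active before step $r-d(u)$.

We claim that, for $0\le j\le r$, each node $x$ with $d(x)=r-j$ has the same state in both graphs after step $j$. This is clear for $j=0$. For $j\ge1$, the node $x$ is inactive before step $j$, and each live in-neighbor $u$ has $d(u)\le r-j+1$. Such a $u$ can be active after step $j-1$ only if $d(u)=r-j+1$. In that case it was activated at exactly that step, and $(u,x)$ is an edge of $G_v$. By induction, $x$ receives the same successful attempts from the same cascades in both graphs, which proves the claim.

Taking $j=r$ shows that $g(S,R)$ indicates whether $v$ adopts $c_{new}$ in the full diffusion. Averaging over the coins and the root gives $n\,\mathbb E[g(S,R)]=f(S)$.

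The cascade adopted by $v$ can be traced back along a live path of length $r$ to one of its seeds. If $S$ meets $A(R)$, then $r<D$. That seed is then outside $\tau^*$, so the cascade is $c_{new}$. Hence $\underline g\le g$. If $S$ misses $B(R)$, then $c_{new}$ has no seed in $G_v$. Hence $g\le\overline g$. ∎

### B. Proof of Lemma 2

**Greedy.** We recall the argument of [15]. At each round, adding all $k$ nodes of an optimal set would close the gap to the optimal coverage. One of them therefore closes at least a $1/k$ fraction of it. After $k$ rounds the gap is at most $(1-1/k)^k\le1/e$ times the optimum.

**Running Time.** As in [3], keep the nodes in buckets indexed by the number of uncovered sets containing them. When a set is first covered, move each of its unselected nodes down one bucket. Each set is processed once, and the top nonempty bucket only moves down. So each greedy run takes $O(n+w(\Psi_t))$ time, as do the two evaluations of $\mathcal G$.

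**Ratio.** By Lemma 1 and the greedy guarantee,
$$\overline{\mathcal G}(\overline S)\ge(1-1/e)\,\mathcal G(S^\circ),\qquad \mathcal G(\underline S)\ge(1-1/e)\,\underline{\mathcal G}(S^\circ).$$
Multiply the first inequality by $\mathcal G(\overline S)/\overline{\mathcal G}(\overline S)$. The two together then give $\mathcal G(S^*)\ge\gamma(\Psi_t)\,\mathcal G(S^\circ)\ge\gamma(\Psi_t)\,\mathcal G(S_{opt})$. Using accuracy at $S^*$ and at $S_{opt}$,
$$f(S^*)\ge\mathcal G(S^*)-\epsilon f(S_{opt})\ge\big((1-\epsilon)\gamma(\Psi_t)-\epsilon\big)f(S_{opt}).\qquad∎$$

### C. Proof of Lemma 3(b)

Ville's inequality [12], [13] states that a nonnegative supermartingale with $M_0=1$ satisfies $\Pr[\exists t:M_t\ge x]\le1/x$ for all $x>0$.

Fix a $k$-set $S$ and $\eta\in\{\epsilon,-\epsilon\}$. Write $q=q_h$, $p=\mathbb E[h(S,R)]\le q$ and $H_t=\sum_{i\le t}h(S,R_i)$. Since $\mathbb E[(1+\eta)^{h(S,R)}]=1+\eta p\le e^{\eta p}$, the process
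$$M_t=(1+\eta)^{H_t}e^{-\eta pt}$$
is such a supermartingale.

Suppose that for some $t\ge\theta/q$, the mean $H_t/t$ deviates from $p$ by more than $\epsilon q$ in the direction of $\eta$. Then
$$\frac{\ln M_t}{t}\ \ge\ (p+\eta q)\ln(1+\eta)-\eta p\ \ge\ q\big[(1+\eta)\ln(1+\eta)-\eta\big]\ \ge\ \frac{q\,\epsilon^2}{2+\epsilon}.$$
The first inequality holds because $\ln(1+\eta)$ has the sign of $\eta$. The second uses $p\le q$ and $\ln(1+\eta)\le\eta$. For $\eta=\epsilon$, the third follows from $\ln(1+\epsilon)\ge2\epsilon/(2+\epsilon)$. For $\eta=-\epsilon$, the bracket equals $\sum_{j\ge2}\epsilon^j/(j(j-1))\ge\epsilon^2/2$.

As $tq\ge\theta$, we get $M_t\ge\binom nk/\delta$. By Ville's inequality, the probability that this ever happens is at most $\delta/\binom nk$. Summing over the $2\binom nk$ pairs $(S,\eta)$ completes the proof. ∎

### D. Proof of Theorem 1

Let $\theta=\theta(\epsilon,\delta)$. Since $l_1\ge l_2$, we have $l=\lceil n\theta/f^{\rm lower}\rceil$.

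**Ratio.** By Corollary 1 and (1), with probability at least $1-\delta$ we have $f^{\rm lower}\le nq_g$, and hence $l\ge\theta/q_g$. Apply Lemma 3(b) with $h=g$ to the sequence from which Line 3 draws. It follows that $\Psi_l$ is $\epsilon$-accurate for $g$ with probability at least $1-3\delta=1-1/N$. Lemma 2 gives the ratio.

**Running Time.** Let $R'_1,\dots,R'_T$ be the tuples drawn in Line 2. The threshold used there is
$$\Lambda=\Big\lceil42\ln\frac{2\binom nk}{\delta}+2\Big\rceil=O(\ln N+k\ln n),$$
and it satisfies $\Lambda\ge14\,\epsilon^2\theta$. By the last claim of Corollary 1, every run has
$$l\le\Big\lceil\frac{4\theta T}{3\Lambda}\Big\rceil\le\lceil\epsilon^{-2}\rceil\,T.$$
The variable $T$ is bounded, and the event $\{T\ge i\}$ is independent of $R'_i$. Summing over $i$ gives Wald's identity, and with Lemma 3(a) we obtain
$$\mathbb E[T]\,\mathbb E[w(R)]=\mathbb E\Big[\sum_{i\le T}w(R'_i)\Big]\le(m+n)\Lambda.$$
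The sequence used in Line 3 is independent of $l$, so
$$\mathbb E[w(\Psi_l)]=\mathbb E[l]\,\mathbb E[w(R)]\le\lceil\epsilon^{-2}\rceil(m+n)\Lambda .$$
Line 2 takes $O((m+n)\Lambda)$ time, and Lines 3 and 4 take $O(n+w(\Psi_l))$ time. The stated bound follows. ∎
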